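# A Sharp Localization Criterion for the Non-Homogeneous Hierarchical Anderson Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-homogeneity of the disorder can destroy localization in the hierarchical Anderson model. Let the hopping coefficients $p_r$ be positive and non-increasing, with sum one. Let the potential consist of independent variables with densities $\rho_x$, and suppose that the mean of $\|\rho_x\|_\infty$ over the ball of radius $r$ around the origin is at most $\kappa_r$, for a given non-decreasing sequence $\kappa_r\in[1,\infty]$. We prove that every such potential gives almost surely pure point spectrum if and only if $\sum_r p_r\ln M_r/\ln\ln M_r<\infty$, where $M_r=\max\{16,\min\{\kappa_r,1/p_r\}\}$. The series always converges in finite spectral dimension. When it diverges, we construct a Cauchy potential obeying the bounds for which the spectrum is almost surely the whole real line and purely singular continuous.

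## I. Introduction

The hierarchical Anderson model is the random operator

$$H=\sum_{r\ge1}p_rE_r+V,$$

where $E_r$ averages over hierarchical balls of radius $r$, the coefficients $p_r$ are summable, and $V$ is a diagonal random potential. It was introduced by Bovier [3]. Molchanov [10] proved that the spectrum is pure point for i.i.d. Cauchy potentials, under a condition equivalent to $\sum\sqrt{p_r}<\infty$ (see [5, Remark 2]). Kritchevski [5, 6] treated general densities, reaching spectral dimension $d<4$. Von Soosten and Warzel [12] covered every finite spectral dimension, and argued that the i.i.d. model should remain localized as long as the hopping is summable. They also excluded absolutely continuous spectrum for all summable hopping and all potentials [13]. Singular continuous spectrum was known to occur for exceptional deterministic potentials ([5, Remark 4] and [2]).

Littin [8], extending [7], studied eigenvalue statistics when the variables $V_x$ are independent and their densities $\rho_x$ depend on the site. His sufficient conditions weigh the decay of $p_r$ against the growth of quantities such as $\sum_{x\in B_r}\|\rho_x\|_\infty$. This suggests a question about the spectral type. Can the freedom to choose $\rho_x$ site by site produce continuous spectrum with probability one, and if so, how much growth does a given hopping require?

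We answer this question completely for positive, non-increasing $p_r$. If $\kappa_r$ bounds the mean of $\|\rho_x\|_\infty$ on $B_r$, then localization holds for all potentials obeying these bounds exactly when

$$\sum_{r\ge 1} p_r\frac{\ln M_r}{\ln\ln M_r}<\infty,\qquad M_r=\max\{16,\min\{\kappa_r,1/p_r\}\}.\tag{L}$$

For instance, when $p_r\asymp 1/(r\ln^2r)$, uniformly bounded densities always give pure point spectrum, whereas densities with $\|\rho_x\|_\infty=O(\ln x)$ can give purely singular continuous spectrum. To our knowledge, these are the first examples of continuous spectrum in this model with summable hopping and independent, absolutely continuous disorder.

Section II describes the model and reduces the spectral type to the convergence of a scalar series. Section III proves localization under (L), and Section IV constructs the counterexample when (L) fails. Section V applies both theorems to power-law bounds on the densities, as in the example of [8].

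## II. Model Description

Fix $n\ge2$ and let $\mathbb X=\{0,1,2,\dots\}$. The balls of radius $r$ are the sets $\{jn^r,\dots,(j+1)n^r-1\}$, $j\ge0$. For $r\ge1$, each is the union of $n$ balls of radius $r-1$, its children. We write $B_r$ for the ball of radius $r$ containing $0$, and call $S_r=B_r\setminus B_{r-1}$ the $r$-th shell. The operator $E_r$ on $\ell^2(\mathbb X)$ replaces a function by its mean on each ball of radius $r$. Throughout the article,

$$p_1\ge p_2\ge\dots>0,\qquad \sum_{r\ge1}p_r=1,\qquad H=V+\sum_{r\ge1}p_rE_r,\qquad H_r=V+\sum_{s\le r}p_sE_s .$$

**Definition 2.1.** Let $\kappa=(\kappa_r)_{r\ge1}$ be non-decreasing, with values in $[1,\infty]$. A random potential is *$\kappa$-admissible* if the $V_x$ are independent, have densities $\rho_x$, and

$$\sum_{x\in B_r}\|\rho_x\|_\infty\le\kappa_rn^r\qquad(r\ge1).$$

The choice $\kappa\equiv\infty$ allows arbitrary densities.

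If $\kappa_r\to\infty$, then $M_r$ increases to infinity, and we divide the radii into consecutive finite blocks, some of which may be empty:

$$J_k=\{r:2^{2^k}\le M_r<2^{2^{k+1}}\}=\{R_k+1,\dots,R_{k+1}\},\qquad T_k=\sum_{r\in J_k}p_r\qquad(k\ge2).$$

In this notation,

$$\text{(L) holds}\iff\sum_kT_k2^k/k<\infty.\tag{2.1}$$

Unless stated otherwise, the positive constants $c,C$ depend only on $n,p_1,p_2$.

### A. The shell recursion

For a ball $B$ of radius $r$, put

$$g_B(z)=n^{-r}\langle 1_B,(H_r-z)^{-1}1_B\rangle,\qquad m_B(z)=n^{-r}\langle 1_B,(H_{r-1}-z)^{-1}1_B\rangle ,$$

where $r\ge1$ in the second formula. Since $E_r$ has rank one on $\ell^2(B)$, these functions obey the usual renormalization recursion (cf. [12]):

$$g_{\{x\}}=\frac1{V_x-z},\qquad m_B=\frac1n\sum_{B'\text{ child of }B}g_{B'},\qquad g_B=\frac{m_B}{1+p_rm_B}.\tag{2.2}$$

Write $g_r,m_r$ when $B=B_r$, and let $h_r(z)=|S_r|^{-1}\langle1_{S_r},(H_{r-1}-z)^{-1}1_{S_r}\rangle$. Then

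$$m_r=\tfrac1ng_{r-1}+\tfrac{n-1}nh_r.\tag{2.3}$$

Real energies $E$ will always avoid the countably many eigenvalues of the operators $H_r$. For fixed $E$ and an admissible potential, this holds almost surely. With $D_0=1$, define

$$D_r=\prod_{s\le r}(1+p_sm_s(E)),\qquad L_r=\ln|D_r|,\qquad Y_r=\frac{p_r^2\,n^{-r}h_r'(E)}{D_{r-1}^2}.$$

We denote the Hilbert transform by $\mathcal Hf(E)=\mathrm{p.v.}\int f(y)(y-E)^{-1}dy$.

**Lemma 2.1.** *Fix any real potential. There are functions $f_r\ge0$ with $\int f_r=p_r$ and $L_r-L_{r-1}=\mathcal Hf_r$. For almost every $E$ we have $D_r/D_{r-1}\to1$. If $\kappa_r\to\infty$, then also $L_{R_k}=o(k)$ for almost every $E$.*

*Proof.* Let $e_j\le e_j'$ be the ordered eigenvalues of $H_{r-1}$ and $H_r$ on $\ell^2(B_r)$. Then

$$1+p_rm_r(E)=\prod_j\frac{e_j'-E}{e_j-E},\qquad\sum_j(e_j'-e_j)=p_r .$$

So we may take $f_r=\sum_j1_{[e_j,e_j']}$, and $D_r/D_{r-1}$ is positive outside a set of measure at most $p_r$. Kolmogorov's weak type inequality gives, for $s<r$,

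$$|\{E:|L_r-L_s|>\varepsilon\}|\le C\varepsilon^{-1}(p_{s+1}+\dots+p_r).$$

By Borel–Cantelli, $D_r/D_{r-1}\to1$ and $L_{R_{k+1}}-L_{R_k}\to0$ almost everywhere. ∎

The next proof starts from the resolvent expansion used in [5, 10].

**Proposition 2.1.** *Fix any real potential. For almost every $E$ and all $x\in\mathbb X$,*

$$\delta_x\in\operatorname{Ran}(H-E)\iff\sum_rY_r<\infty .$$

*Proof.* Take $E$ such that $D_r/D_{r-1}\to1$. The vectors $u_r=(H_r-E)^{-1}1_{B_r}$ satisfy

$$u_r=(1+p_rm_r)^{-1}(H_{r-1}-E)^{-1}1_{B_r}.$$

Hence there is a function $U$ on $\mathbb X$ with $u_r=U1_{B_r}/D_r$ for all $r$, and

$$\|U1_{S_r}\|^2=D_{r-1}^2|S_r|\,h_r'(E).$$

Moreover $U(x)\neq0$. Indeed, the same rank-one identity, iterated along the balls containing $x$, expresses $u_r(x)$ as $(V_x-E)^{-1}$ times nonzero factors.

Let $G_r=(H_r-E)^{-1}\delta_x$. For $x\in B_{r-1}$, the resolvent identity gives

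$$G_r-G_{r-1}=-p_rn^{-r}u_{r-1}(x)\,u_r=-c_rU(x)\,U1_{B_r},\qquad c_r=\frac{p_rn^{-r}}{D_rD_{r-1}}.$$

Choose $r_0$ such that $x\in B_{r_0}$ and $0<c_{r+1}\le\frac23c_r$ for $r>r_0$. Then

$$G_R(y)=-U(x)U(y)(c_r+\dots+c_R)\qquad(y\in S_r,\ r_0<r\le R).$$

Thus $G_R$ has a pointwise limit $G$ on $\mathbb X$, and $|G_R|\le|G|$ outside $B_{r_0}$. Also $\|G1_{S_r}\|^2\asymp Y_r$ for $r>r_0$, with constants independent of $r$. So $G\in\ell^2$ if and only if $\sum Y_r<\infty$.

If $G\in\ell^2$, then $G_R\to G$ in norm and $(H-E)G_R=\delta_x+(H-H_R)G_R\to\delta_x$. Since $H$ is closed, $(H-E)G=\delta_x$.

Conversely, let $(H-E)\varphi=\delta_x$ with $\varphi\in\ell^2$. On $B_R$, the function $(H-H_R)\varphi$ equals a constant $b_R$ with $|b_R|\le n^{-R/2}\|\varphi\|$. Therefore $\varphi=G_R-b_RU/D_R$ on $B_R$. As $|D_R|=e^{o(R)}$, we obtain $\varphi=G$. ∎

We will use two published results.

**Theorem 2.1** (Simon–Wolff [11]). *Let $A$ be self-adjoint, $\varphi$ a unit vector, and $\mu_v$ the spectral measure of $\varphi$ for $A+v\langle\varphi,\cdot\rangle\varphi$. If $\varphi\in\operatorname{Ran}(A-E)$ for almost every $E$, then $\mu_v$ is pure point for almost every $v$. If $\varphi\notin\operatorname{Ran}(A-E)$ for almost every $E$, then $\mu_v$ has no atoms for almost every $v$.*

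The second assertion combines two facts from [11]: for $v\ne0$ the atoms of $\mu_v$ lie in $\{E:\varphi\in\operatorname{Ran}(A-E)\}$, and $\int\mu_v(N)\,dv=0$ for every Lebesgue null set $N$.

**Theorem 2.2** (von Soosten–Warzel [13, Corollary 2.1]). *For every real potential, $H$ has no absolutely continuous spectrum.*

**Corollary 2.1.** *Let the $V_x$ be independent and have densities.*

1. *If, for almost every $E$, $\sum Y_r<\infty$ almost surely, then $H$ has almost surely pure point spectrum.*
2. *If, for almost every $E$, $\sum Y_r=\infty$ almost surely, then almost surely $\sigma(H)=\mathbb R$ and the spectrum is purely singular continuous.*

*Proof.* By Fubini's theorem and Proposition 2.1, the corresponding hypothesis of Theorem 2.1 holds for almost every potential, with $\varphi=\delta_x$. Given the other variables, $V_x$ has a density. Hence the spectral measure of each $\delta_x$ is almost surely pure point in case 1, and almost surely without atoms in case 2. In case 2 the resolvent set is open and null, so it is empty, and Theorem 2.2 completes the proof. ∎

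Let $\mathcal F_r$ be generated by the $V_x$ with $x\in B_r$. Then $D_{r-1}$ is $\mathcal F_{r-1}$-measurable, while $h_r$ is independent of $\mathcal F_{r-1}$. We will exploit this through Lévy's conditional Borel–Cantelli lemma: for adapted variables $X_r\in[0,1]$, almost surely

$$\sum X_r<\infty\iff\sum\mathbb E[X_r\mid\mathcal F_{r-1}]<\infty.\tag{2.4}$$

## III. Pure Point Spectrum

### A. Preliminaries

The following lemma is a standard use of the Calderón–Zygmund decomposition; see [4] for related exponential estimates. What matters here is that one exceptional set serves all the functions dominated by $f$.

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. For $0\le f\in L^1(\mathbb R)$ and $\alpha>0$, there is a set $\Omega$ with $|\Omega|\le C_0\|f\|_1/\alpha$ such that, whenever $|\tilde f|\le f$ and $q\ge2$,*

$$|\{E\notin\Omega:|\mathcal H\tilde f(E)|>C_0\alpha q\}|\le e^{-q}\|f\|_1/\alpha .$$

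*Proof.* Choose disjoint intervals $I$, with centres $y_I$ and total length at most $\|f\|_1/\alpha$, such that $f$ has mean at most $2\alpha$ on each of them and $f\le\alpha$ almost everywhere outside them. Write $\tilde f=\tilde f_1+\tilde f_2$, where $\tilde f_1$ is obtained by replacing $\tilde f$ by its mean on each $I$.

On each $I$, the function $\tilde f_2$ has mean zero and $L^1$ norm at most $4\alpha|I|$. So, almost everywhere outside the tripled intervals $3I$,

$$|\mathcal H\tilde f_2(E)|\le\Phi(E):=C\alpha\sum_I\frac{|I|^2}{(E-y_I)^2}.$$

The function $\Phi$ does not depend on $\tilde f$, and its integral outside $\bigcup3I$ is at most $C\|f\|_1$. Take $\Omega=\bigcup3I\cup\{\Phi>\alpha\}$.

We have $|\tilde f_1|\le2\alpha$ and $\|\tilde f_1\|_1\le\|f\|_1$. The M. Riesz bound $\|\mathcal H\|_{L^q\to L^q}\le C_1q$ therefore yields

$$|\{|\mathcal H\tilde f_1|>2eC_1\alpha q\}|\le(2e\alpha)^{-q}(2\alpha)^{q-1}\|f\|_1\le e^{-q}\|f\|_1/\alpha .\qquad∎$$

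**Proposition 3.1.** *Assume (L) and $\kappa_r\to\infty$. Let $\mathcal E=\bigcup_k\{r\in J_k:|L_{r-1}|>k/2\}$. For every real potential and almost every $E$,*

$$\sum_{r\in\mathcal E}M_rp_re^{3|L_{r-1}|}<\infty.\tag{3.1}$$

*Proof.* Apply Lemma 3.1 to $f=\sum_{r\in J_k}f_r$ and $\alpha_k=k2^{-k}/(32C_0)$. By (2.1), the resulting sets $\Omega_k$ have summable measures.

For $r\in J_k$, put $\Lambda_r=|L_{r-1}-L_{R_k}|$. This is the modulus of the Hilbert transform of a function dominated by $f$. If $s\ge k/4$, then $q=32s2^k/k\ge4\cdot2^k+4s$, so

$$|\{E\notin\Omega_k:\Lambda_r>s\}|\le\alpha_k^{-1}e^{-4\cdot2^k-4s}.$$

Integrating this bound gives

$$\int_{\Omega_k^c}e^{3\Lambda_r}1_{\{\Lambda_r>k/4\}}\,dE\le4\alpha_k^{-1}e^{-4\cdot2^k}.$$

Since $M_r\le e^{2\cdot2^k}$ on $J_k$, the function

$$\sum_k1_{\Omega_k^c}\sum_{r\in J_k}M_rp_r\,e^{k+3\Lambda_r}1_{\{\Lambda_r>k/4\}}$$

is integrable, and hence finite almost everywhere.

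For almost every $E$ and all large $k$, we have $E\notin\Omega_k$ and, by Lemma 2.1, $|L_{R_k}|\le k/4$. For such $k$, every $r\in\mathcal E\cap J_k$ satisfies $\Lambda_r>k/4$ and $3|L_{r-1}|\le k+3\Lambda_r$. This proves (3.1). ∎

### B. Main theorem

**Theorem 3.1.** *If (L) holds, then for every $\kappa$-admissible potential the spectrum of $H$ is almost surely pure point.*

*Proof.* If $\kappa$ is bounded, replace it by a larger sequence that tends to infinity slowly enough to preserve (L). By Corollary 2.1, it suffices to show that $\sum\min\{1,Y_r\}<\infty$ for almost every pair $(V,E)$.

*Radii outside $\mathcal E$.* Here we use an estimate of Molchanov (cf. [5, (3.5)]). We can write $h_r'(E)=\sum_j\nu_j(e_j-E)^{-2}$, with at most $n^r$ weights $\nu_j\ge0$ of total mass one. For $b>0$,

$$\int\min\{1,bh_r'(E)\}\,dE\le4\sum_j\sqrt{b\nu_j}\le4\sqrt{bn^r}.$$

If $r\in J_k\setminus\mathcal E$, then $Y_r\le e^kp_r^2n^{-r}h_r'$. As $e^{1/2}<2$, (2.1) gives

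$$\int\sum_{r\notin\mathcal E}\min\{1,Y_r\}\,dE\le4\sum_ke^{k/2}T_k<\infty .$$

*Radii in $\mathcal E$.* For integers $j\ge0$, put $\eta_{r,j}=e^{3j}p_rn^{-r}$. The Wegner estimate [14] bounds the expected number of eigenvalues of $H_{r-1}$ on $\ell^2(S_r)$ in an interval $I$ by $|I|\sum_{x\in S_r}\|\rho_x\|_\infty$. So the probability of an eigenvalue within $\eta_{r,j}$ of $E$ is at most $2\kappa_rp_re^{3j}$. If there is no such eigenvalue, then $h_r'(E)\le2\eta_{r,j}^{-1}\operatorname{Im}h_r(E+i\eta_{r,j})$. Therefore

$$\mathbb E\min\{1,e^{2j}p_r^2n^{-r}h_r'(E)\}\le2\kappa_rp_re^{3j}+2p_r\sigma_r(E),$$

where

$$\sigma_r(E)=\sum_{l\ge0}e^{-l}\,\mathbb E\operatorname{Im}h_r(E+i\eta_{r,l}).$$

Taking $j=\lceil|L_{r-1}|\rceil$, which is $\mathcal F_{r-1}$-measurable, we obtain

$$\mathbb E[\min\{1,Y_r\}\mid\mathcal F_{r-1}]\le2e^3\kappa_rp_re^{3|L_{r-1}|}+2p_r\sigma_r(E).\tag{3.2}$$

Since $\int\sigma_r\le2\pi$, the series $\sum p_r\sigma_r(E)$ converges almost everywhere. If $\kappa_r>M_r$, then $M_rp_r\ge1$, and by (3.1) this happens for only finitely many $r\in\mathcal E$. Over the remaining $r\in\mathcal E$, the first term on the right of (3.2) is summable, again by (3.1). Finally, $\{r\in\mathcal E\}\in\mathcal F_{r-1}$, so (2.4) gives $\sum_{r\in\mathcal E}\min\{1,Y_r\}<\infty$. ∎

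## IV. Singular Continuous Spectrum

**Theorem 4.1.** *If (L) fails, there are independent Cauchy variables $V_x$, with $\|\rho_x\|_\infty\le\kappa_r$ whenever $x\in B_r$, such that almost surely $\sigma(H)=\mathbb R$ and the spectrum of $H$ is purely singular continuous.*

We will tune each shell so that $h_r'$ is large near a prescribed energy $a_r$, and then move $a_r$ from left to right. By the time $a_r$ reaches $E$, the preceding shells have made $|D_{r-1}(E)|$ small, and the two effects together force $\sum Y_r$ to diverge. The general idea of defeating the Simon–Wolff condition by rare resonances is familiar from the work of Aizenman and Warzel [1].

### A. Cauchy variables

Write $\langle t\rangle=\sqrt{1+t^2}$, and let $P_s(t)=s/(\pi(s^2+t^2))$ be the Cauchy density of width $s$. Suppose that the $V_x$ are independent Cauchy variables with centres $v_x$ and widths $\ell_x$. If $F$ is a function of finitely many $V_x$, we denote by $\hat F$ its value at $V_x=v_x-i\ell_x$.

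Let $F$ be holomorphic, with $\operatorname{Im}F>0$, on the product of the lower half-planes, and let it extend continuously to almost every real point. The Poisson formula gives

$$\mathbb E\,\phi(F)=\phi(\hat F)$$

for every $\phi$ that is bounded and continuous on the closed upper half-plane and holomorphic inside. This is Lloyd's averaging principle [9]. By (2.2), it applies to $g_B(E)$ and $m_B(E)$. The choice $\phi(w)=e^{isw}$, $s>0$, shows that each of these is a Cauchy variable, with centre $\operatorname{Re}\hat F$ and width $\operatorname{Im}\hat F$.

For general $F$, take $\phi(w)=is/(w-\operatorname{Re}\hat F+is)$. The function $1-\operatorname{Re}\phi(w)$ is non-negative, and exceeds $1/4$ when $|\operatorname{Re}w-\operatorname{Re}\hat F|\ge s$. Hence

$$\mathbb P\big(|\operatorname{Re}F-\operatorname{Re}\hat F|\ge s\big)\le4\operatorname{Im}\hat F/s.\tag{4.1}$$

Next, let $\xi_1,\dots,\xi_n$ be independent standard Cauchy variables and $\xi=\sum q_j\xi_j$, where $q_j>0$ and $\sum q_j=1$. Given $\xi=t$, the density of $\xi_j$ is $P_1(u)P_{1-q_j}(t-q_ju)/P_1(t)$. It follows that

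$$\mathbb E[q_j\langle\xi_j\rangle^2\mid\xi]=\langle\xi\rangle^2,\qquad\mathbb E[\xi_j\mid\xi]=\xi.\tag{4.2}$$

For the first identity, use $\langle u\rangle^2P_1(u)=1/\pi$. For the second, apply the Poisson formula to $uP_1(u)=\pi^{-1}\operatorname{Re}(u+i)^{-1}$.

**Lemma 4.1.** *Let $q_j=1/n$ for all $j$. There are $K\ge2$ and $\theta\in(0,1)$, depending only on $n$, such that*

$$\Psi(t):=\frac1n\,\mathbb E\Big[\Big(\sum_j(\langle\xi_j\rangle-K)_+^2\Big)^{1/2}\,\Big|\,\xi=t\Big]\ge\langle t\rangle\psi(t),\qquad\psi(t):=\max\Big\{1-\frac K{\langle t\rangle},\,\theta\Big\}.$$

*Proof.* Let $Q=n^{-1}(\sum\langle\xi_j\rangle^2)^{1/2}$, and let $\xi^*$ be the second largest of the $|\xi_j|$. Both $Q$ and $\langle\xi\rangle$ lie within $1+\xi^*$ of $\max_j|\xi_j|/n$. Also $(\xi^*)^2\le\sum_{j<l}\min\{\xi_j^2,\xi_l^2\}$, and

$$\min\{u^2,v^2\}P_1(u)P_1(v)\le\frac{C}{1+u^2+v^2}.$$

The integral of the right side along the line $u+v=y$ is at most $C/\langle y\rangle$. Put $W=\xi_3+\dots+\xi_n$, which is zero if $n=2$. Then

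$$\mathbb E[(\xi^*)^2\mid\xi=t]\le\frac C{P_1(t)}\,\mathbb E\frac1{\langle nt-W\rangle}\le C\langle t\rangle,$$

where the last step separates the cases $|W|\le n|t|/2$ and $|W|>n|t|/2$.

By (4.2), $\mathbb E[Q^2\mid\xi=t]=\langle t\rangle^2$. Consequently

$$2\langle t\rangle\big(\langle t\rangle-\mathbb E[Q\mid\xi=t]\big)=\mathbb E[(Q-\langle t\rangle)^2\mid\xi=t]\le C\langle t\rangle .$$

The triangle inequality in $\mathbb R^n$ now gives $\Psi(t)\ge\langle t\rangle-C-K/\sqrt n$, which is at least $\langle t\rangle-K$ once $K$ is large.

Finally, $\Psi$ is everywhere positive, and it is lower semicontinuous by Fatou's lemma. So $\Psi(t)/\langle t\rangle$ has a positive minimum on $\{\langle t\rangle\le2K\}$, and it is at least $1/2$ elsewhere. ∎

### B. A resonant shell

Let $r\ge3$, $a\in\mathbb R$ and $0<\ell\le1$. Put $\tau=p_2+\dots+p_{r-1}\in[p_2,1]$, and define $b>0$ by

$$\frac{n-1}{nb}=\frac1\tau+\frac1{np_1}.$$

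In particular $b\ge c$.

**Definition 4.1.** The shell $S_r$ is *tuned to $(a,\ell)$* if all its variables are Cauchy of width $\ell$, with the following centres. In each ball of radius $2$, the sites of the first child, called *active*, have centre $a$. All other sites have centre $a-p_1-b$.

Set $\zeta=E-a+i\ell$. By (2.2), every ball $B$ of radius $2$ in a tuned shell has

$$\hat m_B=\chi(\zeta):=\frac1{n(p_1-\zeta)}-\frac{n-1}{n(b+\zeta)},$$

and $\hat h_r=\chi/(1+\tau\chi)$. As a function of $\zeta$, this is the Stieltjes transform of a probability measure carried by the two zeros of $1+\tau\chi$. One zero is $0$, by the choice of $b$. The other is a point $b_r'>p_1$, since $\chi$ increases from $-\infty$ to $0$ on $(p_1,\infty)$. Thus

$$\hat h_r=-\frac{w_r}\zeta+\frac{1-w_r}{b_r'-\zeta},\qquad1\ge w_r=\frac1{\tau^2\chi'(0)}\ge w_*>0,\tag{4.3}$$

where $w_*$ depends only on $n,p_1,p_2$.

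**Proposition 4.1.** *If $S_r$ is tuned to $(a,\ell)$ and $|E-a|\le\ell$, then for all $y>0$,*

$$\mathbb E\min\{1,\,y^2\ell^2n^{-r}h_r'(E)\}\ge c\min\{1,y\}.$$

*Proof.* For $F=g_B(E)$ or $F=m_B(E)$ with $B\subset S_r$, let $F'$ be the derivative in $E$, and define

$$\xi_F=\frac{F-\operatorname{Re}\hat F}{\operatorname{Im}\hat F},\qquad Z_F=\frac{F'\operatorname{Im}\hat F}{|F-\hat F|^2}.$$

Then $\xi_F$ is standard Cauchy and $F'=(\operatorname{Im}\hat F)\langle\xi_F\rangle^2Z_F$. We follow the pair $(\xi,Z)$ through the two operations in (2.2).

*The Möbius step.* Let $g=m/(1+pm)$. We have

$$g'=\frac{m'}{(1+pm)^2},\qquad\operatorname{Im}\hat g=\frac{\operatorname{Im}\hat m}{|1+p\hat m|^2},\qquad\hat g-g=\frac{\hat m-m}{(1+pm)(1+p\hat m)}.$$

Hence $Z_g=Z_m$, and $\xi_g$ and $\xi_m$ determine each other. Since $\langle\xi_F\rangle^{-1}=|\sin\arg(\hat F-F)|$, the last identity also gives

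$$\big|\langle\xi_g\rangle^{-1}-\langle\xi_m\rangle^{-1}\big|\le\arg(1+p\hat m)=\arg\hat m-\arg\hat g .$$

As a function of $\langle t\rangle^{-1}$, $\ln\psi$ is Lipschitz with constant $K/\theta$. Therefore

$$\psi(\xi_m)\ge e^{-(K/\theta)(\arg\hat m-\arg\hat g)}\,\psi(\xi_g).\tag{4.4}$$

*The averaging step.* Let $m$ be the mean of the values $g^{(j)}$ of the $n$ children. Their pairs $(\xi_j,Z_j)$ are independent. With $q_j=\operatorname{Im}\hat g^{(j)}/\sum_l\operatorname{Im}\hat g^{(l)}$,

$$\xi_m=\sum_jq_j\xi_j,\qquad\langle\xi_m\rangle^2Z_m=\sum_jq_j\langle\xi_j\rangle^2Z_j.\tag{4.5}$$

Suppose that all $q_j=1/n$. Condition on $\xi_1,\dots,\xi_n$, apply Jensen's inequality to the Euclidean norm, and then use Lemma 4.1. This shows that for any constant $A\ge0$,

$$\mathbb E[\sqrt{Z_j}\mid\xi_j]\ge A\Big(1-\frac K{\langle\xi_j\rangle}\Big)_+\text{ for all }j\quad\Longrightarrow\quad\mathbb E[\sqrt{Z_m}\mid\xi_m]\ge\sqrt n\,A\,\psi(\xi_m).\tag{4.6}$$

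*Upper bound.* At a single site, $Z=\ell/((V_x-v_x)^2+\ell^2)\le1/\ell$. By (4.2), (4.5) and induction, for every ball $B\subset S_r$,

$$\mathbb E[Z_{g_B}\mid\xi_{g_B}]\le|B|/\ell.\tag{4.7}$$

*Lower bound.* At an active site, $\hat g=-1/\zeta=\alpha+i\beta$ with $|\alpha|\le\beta$ and $\beta\ge1/(2\ell)$. Since $g'=g^2$,

$$\langle\xi\rangle\sqrt Z=\sqrt\beta\,|\xi+\alpha/\beta|\ge(2\ell)^{-1/2}(\langle\xi\rangle-2)_+ .$$

By (4.6) and the Möbius step, an active ball of radius $1$ satisfies $\mathbb E[\sqrt{Z_g}\mid\xi_g]\ge\theta(2\ell)^{-1/2}$.

In a ball of radius $2$, the active child has weight $q_1\ge c$, because for $j>1$

$$q_1/q_j=|b+\zeta|^2/|p_1-\zeta|^2\ge b^2/36 .$$

Keep only this child's term in (4.5). By (4.2) and convexity, $\mathbb E[\langle\xi_1\rangle\mid\xi_m]\ge\langle\xi_m\rangle$, so

$$\mathbb E[\sqrt{Z_m}\mid\xi_m]\ge c\,\ell^{-1/2}\ge c\,\ell^{-1/2}\psi(\xi_m).$$

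At the radii $3,\dots,r-1$, the children are identically distributed. Thus (4.6) applies, and $\hat m$ at each of these radii equals $\hat g$ at the preceding one. The angles in (4.4) for the radii $2,\dots,r-1$ therefore telescope to less than $\pi$. Alternating (4.4) and (4.6), we find that a ball $B\subset S_r$ of radius $r-1$ satisfies

$$\mathbb E[\sqrt{Z_{g_B}}\mid\xi_{g_B}]\ge c\,\theta\, e^{-\pi K/\theta}\,n^{(r-3)/2}\ell^{-1/2}.\tag{4.8}$$

*Conclusion.* By (4.7), (4.8) and the Paley–Zygmund inequality, given $\xi=\xi_{g_B}$, we have $Z_{g_B}\ge cn^r/\ell$ with probability at least $c$. Moreover $h_r'\ge g_B'/(n-1)$, and (4.3) gives $\operatorname{Im}\hat g_B=\operatorname{Im}\hat h_r\ge w_*/(2\ell)$. On the event just described, it follows that $\ell^2n^{-r}h_r'\ge c\langle\xi\rangle^2$. The required expectation is therefore at least $c\,\mathbb P(\langle\xi\rangle\ge1/y)\ge c\min\{1,y\}$. ∎

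### C. Proof of Theorem 4.1

Since (L) fails, $\kappa_r\to\infty$ and $\sum T_k2^k/k=\infty$. For $k\ge3$, set

$$\ell_k=2^{-2^{k-1}},\qquad t_k=\frac{64\,k\,2^{-k}}{w_*},\qquad d_k=\min\Big\{\frac{T_k}{t_k},\frac{p_1}2\Big\}.$$

By the definition of $J_k$,

$$p_r\le\ell_k^2,\qquad\kappa_r\ge\ell_k^{-2}\qquad(r\in J_k).\tag{4.9}$$

The series $\sum d_k$ diverges, and it still diverges when restricted to $\mathcal K=\{k:d_k\ge2^{-k}\}$. We can therefore choose real numbers $y_k$ such that every real $E$ lies in

$$I_k=[y_k+d_k/2,\ y_k+d_k]$$

for infinitely many $k\in\mathcal K$. To do so, use successive intervals to cover $[-1,1]$, then $[-2,2]$, and so on.

For $r\in J_k$ with $k\ge3$ and $r\ge3$, tune $S_r$ to $(a_r,\ell_k)$, where

$$a_r=y_k+(p_{R_k+1}+\dots+p_r)/t_k .$$

Give the finitely many remaining sites the standard Cauchy law. The required density bounds follow from (4.9).

Fix $E$, and let $k\in\mathcal K$ be large with $E\in I_k$. Abbreviate $\ell=\ell_k$, $t=t_k$ and $R=R_k$. The intervals $[a_j-p_j/t,\,a_j]$, $j\in J_k$, tile $[y_k,y_k+T_k/t]$, which contains $[y_k,E]$. Each tile has length at most $\ell^2/t\le\ell/4$. Since $E-y_k\ge2^{-k-1}>2\ell$, the set

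$$\mathcal W_k=\{r\in J_k:E-\ell\le a_r\le E\}$$

satisfies

$$\sum_{r\in\mathcal W_k}p_r\ge t\ell/2.\tag{4.10}$$

**Proposition 4.2.** *For such $k$ and every $r\in\mathcal W_k$, we have $\mathbb P(L_{r-1}-L_R>-2k)\le C/k$.*

*Proof.* Let $F=\sum_{R<s<r}\log(1+p_sm_s(E))$, with arguments in $[0,\pi]$. Then $\operatorname{Re}F=L_{r-1}-L_R$, and (4.1) applies to $F$.

All widths in $B_r$ are at least $\ell$. The resolvent bound for operators with imaginary part at most $-\ell$ gives $|\hat m_s|,|\hat g_s|\le1/\ell$ for $s\le r$. For $R<s<r$, it follows from (4.9) that

$$\hat g_s=\hat m_s-p_s\hat m_s\hat g_s=\hat m_s+O(1),\qquad\log(1+p_s\hat m_s)=p_s\hat m_s+O(p_s).$$

Iterating (2.3), we get

$$\hat m_s=(n-1)\sum_{j=R+1}^sn^{j-s-1}\hat h_j+O(1+n^{R-s}/\ell).$$

Multiply by $p_s$ and sum over $s$. Using (4.9) and the monotonicity of $p$, we obtain

$$\hat F=\sum_{R<j<r}\tilde p_j\hat h_j+O(1),\qquad\tilde p_j=(n-1)\sum_{s=j}^{r-1}n^{j-s-1}p_s\in[p_j/2,\,p_j].$$

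For these $j$ we have $0\le E-a_j\le p_1/2$, so the second term in (4.3) is bounded by $2/p_1$. With $\zeta_j=E-a_j+i\ell$, this gives

$$\hat F=-\sum_{R<j<r}\frac{\tilde p_jw_j}{\zeta_j}+O(1).$$

Comparison with an integral over the tiles shows that $\sum p_j\ell/|\zeta_j|^2\le Ct$. Hence $\operatorname{Im}\hat F\le C$.

Next, $\operatorname{Re}\zeta_j^{-1}\ge0$ for all $R<j<r$, and $\operatorname{Re}\zeta_j^{-1}\ge\frac1{2(E-a_j)}$ when $E-a_j\ge\ell$. The tiles with $j<r$ and $E-a_j\ge\ell$ cover $[y_k,E-2\ell]$. Thus, for large $k$,

$$\sum_{R<j<r}p_j\operatorname{Re}\zeta_j^{-1}\ge\frac t2\int_{y_k}^{E-2\ell}\frac{du}{E-u}\ge\frac t2\ln\frac{2^{-k}}{4\ell}\ge\frac{t\,2^k}8 .$$

Therefore $\operatorname{Re}\hat F\le-w_*t2^k/16+C=-4k+C$. Now apply (4.1) with $s=k$. ∎

We can now finish the proof of Theorem 4.1. Let

$$\mathcal W_k'=\{r\in\mathcal W_k:L_{r-1}-L_{R_k}\le-2k\}.$$

By Proposition 4.2, Markov's inequality and (4.10), the event

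$$\sum_{r\in\mathcal W_k'}p_r\ge t_k\ell_k/4\tag{4.11}$$

has probability at least $1-2C/k$. These probabilities tend to one, so almost surely (4.11) holds for infinitely many $k\in\mathcal K$ with $E\in I_k$.

For almost every $E$, Lemma 2.1 and Fubini's theorem also give $L_{R_k}=o(k)$ almost surely. For large $k$ and $r\in\mathcal W_k'$, we then have $|D_{r-1}|^{-1}\ge e^k\ge1/t_k$. Proposition 4.1, with $y=p_r/(\ell_k|D_{r-1}|)$, yields

$$\mathbb E[\min\{1,Y_r\}\mid\mathcal F_{r-1}]\ge c\min\Big\{1,\frac{p_r}{t_k\ell_k}\Big\}=\frac{c\,p_r}{t_k\ell_k}.$$

Each large $k$ satisfying (4.11) therefore contributes at least $c/4$ to the sum of these conditional expectations. By (2.4), $\sum Y_r=\infty$ almost surely, and Corollary 2.1 applies. ∎

We add three comments on the scope of the two theorems.

- The potential just constructed has continuous, strictly positive and bounded densities, as assumed in [8]. Its sequence $\|\rho_x\|_\infty$ is non-decreasing and constant on shells. A ball of radius $s$ in $B_r$ thus carries at most the fraction $2n^{s-r}$ of $\sum_{x\in B_r}\|\rho_x\|_\infty$, so Hypothesis (H) of [8] holds as well.
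- In finite spectral dimension $p_r$ decays exponentially, and (L) holds for every $\kappa$. The transition takes place among the summable hoppings of infinite spectral dimension.
- The monotonicity of $p_r$ is used in both directions. We make no claim for non-monotone or sign-changing hopping.

## V. Densities with Power-Law Bounds

For $\gamma\in\mathbb R$, let $\mathcal V_\gamma$ be the class of independent potentials whose densities satisfy $\sup_x(1+x)^{-\gamma}\|\rho_x\|_\infty<\infty$. As before, $p_r$ is positive and non-increasing, with sum one.

**Theorem 5.1.** *If $\gamma\le0$, every potential in $\mathcal V_\gamma$ gives almost surely pure point spectrum. If $\gamma>0$, the same statement holds if and only if*

$$\sum_{r\ge16}p_r\frac{\ln r}{\ln\ln r}<\infty.\tag{5.1}$$

*More precisely, under (5.1) the spectrum is almost surely pure point for all independent potentials with densities. If (5.1) fails, it is almost surely purely singular continuous for some independent Cauchy potential with $\|\rho_x\|_\infty=O(\ln x)$.*

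**Theorem 5.2.** *Fix $\kappa$. The spectrum is almost surely pure point for every such sequence $p_r$ and every $\kappa$-admissible potential if and only if $\sup_r\kappa_r<\infty$.*

In both proofs we write $\Gamma(u)=\ln u/\ln\ln u$, which increases on $[16,\infty)$, and we use the bound $p_r\le1/r$.

*Proof of Theorem 5.1.* For $\gamma\le0$, apply Theorem 3.1 with a constant sequence $\kappa$.

Assume (5.1), and let $r\ge16$. If $p_r\ge r^{-3}$, then $\Gamma(1/p_r)\le3\Gamma(r)$. Otherwise $p_r\Gamma(1/p_r)\le C\sqrt{p_r}\le Cr^{-3/2}$. So (L) holds with $\kappa\equiv\infty$, and Theorem 3.1 applies.

If (5.1) fails, take $\kappa_r=r$. Then $M_r=r$ for $r\ge16$, and (L) fails. The potential of Theorem 4.1 satisfies $\|\rho_x\|_\infty\le r\le1+\log_nx$ for $x\in S_r$. It therefore belongs to $\mathcal V_\gamma$ for every $\gamma>0$. ∎

*Proof of Theorem 5.2.* A bounded $\kappa$ satisfies (L) for every $p$. If $\kappa$ is unbounded, choose integers $N_j\to\infty$ with $\min\{\kappa_{N_j},N_j\}\ge16$ and $\Gamma(\min\{\kappa_{N_j},N_j\})\ge2^j$. Put

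$$p_r=\sum_{j\ge1}\frac{2^{-j}}{2N_j}\,1_{\{r\le2N_j\}} .$$

This sequence is positive and non-increasing, with sum one. Through the radii $N_j<r\le2N_j$, its $j$-th component contributes at least $1/2$ to the series in (L). So (L) fails, and Theorem 4.1 applies. ∎

As an example, let $p_r\asymp r^{-1}(\ln r)^{-\beta}$ with $\beta>1$. Then localization holds throughout $\mathcal V_\gamma$ exactly when $\gamma\le0$ or $\beta>2$. The iterated logarithm in (L) also matters: for $p_r\asymp(r\ln^2r\,\ln\ln r)^{-1}$, every independent potential with densities gives almost surely pure point spectrum, although $\sum p_r\ln(1/p_r)=\infty$.
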